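# Exact Error and Double Robustness of Averaged Off-Policy Categorical Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy evaluation (OPE) with categorical temporal-difference (TD) learning, the softmax and cross-entropy update of C51. Its mean dynamics can be unstable off-policy, but we show that its averaged predictions obey an exact error formula. With independent transitions and arbitrary bounded features, possibly learned online, the error is an inner product of Bellman and density-ratio residuals, up to an $\mathcal O(n^{-1/2})$ remainder. No compatibility, completeness or value realizability is assumed. The resulting bound is minimax optimal, up to logarithms, over problems whose density ratio is nearly linear in the features with bounded coefficient norm. For rich features, such as a Gaussian kernel on any fixed representation, we identify the limit under a qualitative coverage condition. The estimator is then consistent if either the value function or the density ratio is a function of the representation.

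## 1 Introduction

A decision rule must often be assessed from records that were collected under another rule. In reinforcement learning, this task is called offline policy evaluation (OPE). Direct methods (DMs) solve it by fitting a value function to bootstrapped targets. They are simple and widely used, but bootstrapping with function approximation can diverge on off-policy data (Baird, 1995; Tsitsiklis and Van Roy, 1997).

Miyaguchi (2021) showed that linear DM is doubly robust. Its asymptotic error is an inner product of two residuals, so it is consistent if either the value function $Q^\pi$ or the density ratio $w$ is linear in the features. This requires *compatibility*, the invertibility of a matrix that depends on the unknown dynamics, and the rate depends on the norm of the inverse. For this reason, that work obtained nonparametric consistency only for tile coding. It left open the cases of nonlinear estimators and of smooth features, such as Gaussian and neural ones.

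In this paper, we show that a standard nonlinear DM avoids this obstacle. We analyze categorical TD, the policy-evaluation form of C51 (Bellemare et al., 2017), and average its predictions over time. We add no importance weights, target network, projection or regularization. For independent transitions and any bounded features, we prove

$$\hat J-J=-\frac{1}{1-\gamma}\,\mathbb E[\mathcal R_B\,\mathcal R_\chi]+\mathcal O(1/\sqrt n),\qquad |\mathcal R_B|\le 1,\tag{informal}$$

where $\mathcal R_B$ is a Bellman residual and $\mathcal R_\chi$ is the error of a linear approximation of $w$. The remainder scales with the coefficient norm of that approximation. It involves neither the feature dimension nor any matrix inverse. A lower bound shows that the resulting guarantee is optimal up to logarithms, including its dependence on the horizon.

We then determine the limit for rich features and obtain a nonlinear form of double robustness (Table 1). In particular, with one fixed Gaussian kernel on a Euclidean state-action space, the estimator is consistent in every Markov decision process (MDP) in which $w$ exists. With vanishing step sizes, this also holds along a single mixing trajectory.

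Table 1: Conditions for consistency. Richness and coverage are defined in Section 3.2.

| Method | Realizability | Additional conditions | Consistency |
|---|---|---|---|
| Linear DM (Miyaguchi, 2021) | $Q^\pi$ **or** $w$ linear in $\phi$ | nonsingular covariance, compatibility | yes |
| Linear TD (Example 1) | $Q^\pi$ **and** $w$ linear in $\phi$ | the same, plus richness and coverage | no |
| Averaged categorical TD (Theorem 1) | $w$ linear in $\phi$ | independent data | yes, at rate $n^{-1/2}$ |
| Averaged categorical TD (Theorem 5) | $Q^\pi$ **or** $w$ any function of $\phi$ | richness, coverage, mixing | yes |

Section 2 introduces the setting and the estimator, and Section 3 states the results. Section 4 discusses earlier work, and Section 5 gives limitations. Full proofs are in the appendix.

## 2 Preliminary

### 2.1 Basic Notation

State and action spaces are standard Borel, and we do not assume densities with respect to a base measure. We write $\langle f\rangle_\rho:=\int f\,d\rho$. The probability simplex in $\mathbb R^M$ is $\Delta_M$, and $W_1$ is the 1-Wasserstein distance. We fix a separable Hilbert space $\mathcal H$, denote inner products by a dot, and denote Hilbert norms by $\|\cdot\|$. For $c\in\mathbb R^M$ and $v\in\mathcal H$, let $c\otimes v:=(c_jv)_{j\le M}\in\mathcal H^M$.

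### 2.2 Problem Setup

Consider an MDP with state-action space $\mathcal X=\mathcal S\times\mathcal A$, rewards in $[0,1]$ with mean $\bar r$, and discount factor $\gamma\in(0,1)$. The target policy $\pi$ induces a known initial law $p_0$ and an unknown transition kernel $P$ on $\mathcal X$.

We normalize the return as $Z:=(1-\gamma)\sum_{h\ge0}\gamma^hR_h\in[0,1]$. Let $Q^\pi(x):=\mathbb E[Z\mid X_0=x]$. The goal is to estimate $J:=\langle Q^\pi\rangle_{p_0}$. The Bellman operator and the target occupancy are

$$Bq:=(1-\gamma)\bar r+\gamma Pq,\qquad \nu:=(1-\gamma)\sum_{h\ge0}\gamma^hp_0P^h.$$

Since $\nu=(1-\gamma)p_0+\gamma\nu P$ and $J=\langle\bar r\rangle_\nu$, every bounded $q$ satisfies

$$\langle q\rangle_{p_0}-J=-\frac{\langle Bq-q\rangle_\nu}{1-\gamma}.\tag{1}$$

### 2.3 Assumptions on Data-Collecting Process

The data are transitions $\xi_t=(X_t,R_t,S'_t)$ adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{t-1}$ and $X_t$, the pair $(R_t,S_t')$ is drawn from the MDP at $X_t$. We use one of two conditions on the queries $X_t$, with an unknown probability measure $\mu$.

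**Assumption 1** (Independent queries). The law of $X_t$ given $\mathcal F_{t-1}$ is $\mu$.

**Assumption 2** (Mixing queries). As $\tau\to\infty$,
$$\beta(\tau):=\sup_{t>\tau}\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(X_t\mid\mathcal F_{t-\tau}),\mu\big)\to0.$$

Assumption 2 covers a single trajectory of any aperiodic positive Harris behavior chain. When $\nu\ll\mu$, the *density ratio* is $w:=d\nu/d\mu$.

### 2.4 (Possibly Misspecified) Return Model

Fix $M\ge2$ atoms $z_j:=(j-1)/(M-1)$ and write $z=(z_j)$. A number $y\in[0,1]$ is encoded by $h(y)\in\Delta_M$, where $h_j(y):=(1-(M-1)|y-z_j|)_+$. This encoding preserves the mean: $z\cdot h(y)=y$.

**Definition 1** (Categorical target). For $p:\mathcal X\to\Delta_M$ and $\xi=(x,r,s')$, let
$$Y(p;\xi):=\sum_{j=1}^M h\big((1-\gamma)r+\gamma z_j\big)\int p_j(s',a)\,\pi(da\mid s'),\qquad (Tp)(x):=\mathbb E[Y(p;\xi)\mid X=x].$$

Then $Y(p;\xi)\in\Delta_M$, the map $T$ is linear in $p$, and $z\cdot Tp=B(z\cdot p)$.

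**Definition 2** (Features). A feature sequence consists of measurable maps $\phi_t:\mathcal X\to\mathcal H$ such that $\sup_x\|\phi_t(x)\|\le1$ and $\phi_t$ is determined by $\mathcal F_{t-1}$. The features are *fixed* if every $\phi_t$ equals one deterministic map $\phi$.

For example, $\phi_t$ may be the normalized last hidden layer of a network whose hidden weights are trained by any rule.

### 2.5 Categorical Direct Estimators

Fix deterministic step sizes $\eta_t\in(0,1]$. Let $\Gamma_n:=\sum_{t\le n}\eta_t$ and $\alpha_t:=\eta_t/\Gamma_n$.

> **Algorithm 1** Averaged Categorical TD
>
> 1. Set $\Theta_1:=0\in\mathcal H^M$.
> 2. For $t=1,\dots,n$, set
>    - $p_t(x):=\mathrm{softmax}\big((\Theta_{t,j}\cdot\phi_t(x))_{j\le M}\big)$ and $q_t:=z\cdot p_t$,
>    - $\delta_t:=Y(p_t;\xi_t)-p_t(X_t)$,
>    - $\Theta_{t+1}:=\Theta_t+\eta_t\,\delta_t\otimes\phi_t(X_t)$.
> 3. With $\bar p_n:=\sum_t\alpha_tp_t$, output the return law $\hat p_n:=\langle\bar p_n\rangle_{p_0}$ and the value $\hat J_n:=z\cdot\hat p_n$.

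The update is a gradient step on the cross-entropy with the target held fixed. For $M=2$, it is TD(0) with a sigmoid output and the logistic loss. Note that we average predictions rather than parameters.

## 3 Main Results

We first treat arbitrary features. We then identify the limit for rich features and apply the results to kernels and neural networks.

### 3.1 Error of Categorical TD with Arbitrary Features

**Definition 3** (Residual functions). For $v_1,\dots,v_n\in\mathcal H$, let
$$\mathcal R_{B,t}:=Bq_t-q_t,\qquad \mathcal R_{\chi,t}:=w-v_t\cdot\phi_t,\qquad V:=\|v_n\|+\sum_{t<n}\|v_t-v_{t+1}\|.$$

The vectors $v_t$ appear only in the analysis. If $v_t\equiv v$, then $V=\|v\|$.

**Theorem 1.** *Suppose Assumption 1 holds and $\nu\ll\mu$. For any feature sequence and $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $v_1,\dots,v_n$,*

$$\left|\hat J_n-J+\frac1{1-\gamma}\sum_{t=1}^n\alpha_t\langle\mathcal R_{B,t}\mathcal R_{\chi,t}\rangle_\mu\right|\le\frac{3V}{1-\gamma}\sqrt{\frac{M\ln(eM/\delta)}{\Gamma_n}}.\tag{2}$$

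*Proof.* (Sketch.) For any logits $u$ and any label $y\in\Delta_M$, we have $u\cdot(y-\mathrm{softmax}(u))\le\ln M$. This applies to bootstrapped labels too, and gives $\|\Theta_{n+1}\|=\mathcal O(\sqrt{\Gamma_n})$. Since $\Theta_{n+1}$ is the sum of the updates, the residuals are nearly orthogonal to the features on average. We may therefore subtract $v_t\cdot\phi_t$ from $w$ in (1). See Section A. $\square$

#### 3.1.1 Implications and Interpretations

**Consistency without compatibility.** We always have $|\mathcal R_{B,t}|\le1$. For fixed features and $\eta_t\equiv1$, the event in Theorem 1 thus gives

$$|\hat J_n-J|\le\frac1{1-\gamma}\inf_{v\in\mathcal H}\left\{\|w-v\cdot\phi\|_{L^1(\mu)}+3\|v\|\sqrt{\frac{M\ln(eM/\delta)}n}\right\}.\tag{3}$$

The algorithm attains this trade-off in one pass, without tuning and without estimating $w$.

**Learned features.** Theorem 1 applies to a deep network whenever $w$ is close to a slowly changing linear readout of its last hidden layer. In particular, suppose a fixed map $\phi$ is concatenated with arbitrary learned features and the result is scaled by $1/\sqrt2$. Then (3) remains valid with $3$ replaced by $3\sqrt2$, however the learned part is trained.

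**Stability is not needed.** The next example shows that (3) does not come from the solution being an attractor.

**Example 1.** Take two states that both move to state 2, with reward $1/3$, uniform $\mu$, $\gamma=0.9$, $\phi(1)=(0.4,0.1)$ and $\phi(2)=(1,0)$. Every function is linear in $\phi$. For the Gram matrix $G$, the matrix $G(I-\gamma P)$ has trace $-0.09$ and determinant $0.001$, so both eigenvalues are real and negative.

For linear TD with step $\eta$, each update multiplies the expected error by $I-\frac\eta2G(I-\gamma P)$. Started from zero, the expected predictions and their averages diverge exponentially. For Algorithm 1 with $M=2$, the mean differential equation of the logit difference has a unique equilibrium. Its Jacobian there is $-\frac29G(I-\gamma P)$, so the equilibrium repels. Nevertheless, (3) gives $\hat J_n-J=\mathcal O_P(n^{-1/2})$.

**Minimax optimality.** For fixed $M$, no estimator improves on (3) in the worst case by more than logarithms.

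**Theorem 2.** *There are universal $c,n_0>0$ with the following property. Let $n\ge n_0$, $\gamma\in[1/2,1)$, $\varepsilon\ge0$ and $W\ge8$. Consider any estimator $\tilde J$ that is given $(\phi,p_0,\pi,\gamma)$ and $n$ independent transitions. There is a finite problem with fixed features and $\min_{\|v\|\le W}\|w-v\cdot\phi\|_{L^1(\mu)}\le\varepsilon$ on which, with probability at least $1/3$,*

$$|\tilde J-J|\ge\frac c{\ln^3n}\min\left\{1,\frac{\varepsilon+W/\sqrt n}{1-\gamma}\right\}.$$

*Proof.* (Sketch.) The policy leaves its initial state through one of $n$ rarely sampled gates. Moment matching hides the fraction of gates that lead to reward. See Section B. $\square$

#### 3.1.2 Dependent Data and Fitted Q-Evaluation

**Proposition 3.** *Suppose Assumption 2 holds, $\nu\ll\mu$, the features are fixed, and $\eta_t$ is nonincreasing. For any fixed $v_t\equiv v$ and integer $\tau\ge1$, the left side of (2) has expectation at most $\frac{\sqrt M\|v\|}{2(1-\gamma)}b_n(\tau)$, where*

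$$b_n(\tau):=\sqrt{\frac{2\ln(eM)}{\Gamma_n}}+\frac{3\tau+6(\tau-1)\sum_t\eta_t^2+4\sqrt{\tau\sum_t\eta_t^2}}{\Gamma_n}+3\beta(\tau).$$

Under geometric mixing, $\eta_t\equiv n^{-1/3}$ gives a remainder of order $n^{-1/3}\ln n$. Keeping one transition in every $\mathcal O(\ln n)$ and using unit steps gives order $\sqrt{\ln n/n}$.

The cross-entropy also removes compatibility from batch fitted Q-evaluation. Let $\phi$ take values in $\mathbb R^K$ and set $q_0:=1/2$. Let $q_{k+1}=\mathrm{sigmoid}(\theta_{k+1}\cdot\phi)$ minimize the empirical logistic loss with labels $(1-\gamma)R_i+\gamma\int q_k(S_i',a)\pi(da\mid S_i')$. Put $\bar q:=N^{-1}\sum_{k<N}q_k$.

**Proposition 4.** *These minimizers exist. If Assumption 1 holds and $\nu\ll\mu$, then for every $f=v\cdot\phi$ and a universal constant $C$,*

$$\mathbb E\left|\langle\bar q\rangle_{p_0}-J+\frac{\langle(B\bar q-\bar q)(w-f)\rangle_\mu}{1-\gamma}\right|\le\frac{C\|f\|_\infty}{1-\gamma}\left(\sqrt{\frac Kn}+\frac1N\right).$$

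### 3.2 Exact Limit and Double Robustness with Rich Features

Let the features be fixed, and let $\mathcal G:=\sigma(\phi)$ be the information they retain.

**Assumption 3** (Richness). The functions $v\cdot\phi$, $v\in\mathcal H$, are dense in $L^1(\mathcal X,\mathcal G,\mu)$.

Richness can be guaranteed without knowing the MDP. It holds for $\phi(x)=k(\psi(x),\cdot)$, where $\psi:\mathcal X\to\mathbb R^d$ is any measurable representation and $k$ is a Gaussian or Laplace kernel. Indeed, the Hilbert spaces of these kernels are dense in $L^1$ of every Borel probability measure (Sriperumbudur et al., 2011). In this case $\mathcal G=\sigma(\psi)$.

**Assumption 4** (Coverage). There is $C\in\mathcal G$ such that, with $\mu_C:=\mu(\cdot\cap C)$, both $p_0$ and $\mu_CP$ are absolutely continuous with respect to $\mu_C$ on $\mathcal G$.

No density is required to be bounded.

**Definition 4** (Projected solution). Let $p^\sharp:\mathcal X\to\Delta_M$ be the $\mathcal G$-measurable solution of $p=\mathbb E_\mu[Tp\mid\mathcal G]$, $\mu_C$-almost everywhere. It exists and is unique up to $\mu_C$-null sets (Lemma 11). Let $Q^\sharp:=z\cdot p^\sharp$ and $\mathcal R_B:=BQ^\sharp-Q^\sharp$. If $\nu\ll\mu$, let $\mathcal R_\chi:=w-\mathbb E_\mu[w\mid\mathcal G]$.

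**Theorem 5.** *Suppose the features are fixed, Assumptions 3 and 4 hold, and $\Gamma_n\to\infty$. Suppose also that either (a) Assumption 1 holds, or (b) Assumption 2 holds and $\eta_t\downarrow0$. Then the following limits hold, almost surely in case (a) and in probability in case (b).*

1. *$\hat p_n\to\langle p^\sharp\rangle_{p_0}$.*
2. *If $\nu\ll\mu$, then $\hat J_n-J\to-\frac1{1-\gamma}\langle\mathcal R_B\mathcal R_\chi\rangle_\mu$.*
3. *$\hat J_n\to J$ if $Q^\pi$ is $\mathcal G$-measurable, or if $w$ exists and is $\mathcal G$-measurable.*

*Under the second condition of item 3, Assumption 4 holds automatically.*

*Proof.* (Sketch.) Since $T$ is linear, $T\bar p_n-\bar p_n$ is asymptotically orthogonal to the features. The functions $\bar p_n$ are bounded, so they have weak limit points. Richness and coverage force every such point to equal $p^\sharp$. See Section C. $\square$

### 3.3 Consistency of Kernel and Neural Estimators under Unrealizability

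If the representation loses no information, no realizability condition remains.

**Corollary 6.** *Let $\mathcal X\subset\mathbb R^d$ and $\phi(x)=k(x,\cdot)$ for a fixed Gaussian or Laplace kernel. Assume $\Gamma_n\to\infty$ and case (a) or (b) of Theorem 5. In every MDP with $\nu\ll\mu$, we have $\hat J_n\to J$ in the corresponding sense. Moreover, $\hat p_n$ converges to a law within $W_1$-distance $\frac1{2(M-1)(1-\gamma)}$ of the law of $Z$.*

Under Assumption 1, the condition $\nu\ll\mu$ is necessary for identification. If it fails, changing the rewards on a $\mu$-null set changes $J$ but not the law of the data.

Smoothness of $w$ alone gives a rate.

**Proposition 7.** *Let $\mathcal X=[0,1]^d$, $k(x,x')=e^{-\|x-x'\|}$ and $\eta_t\equiv1$. Suppose Assumption 1 holds and $w$ exists. If $w$ is $s$-Hölder with $0<s<(d+1)/2$, then $\hat J_n-J=\mathcal O_P(n^{-s/(d+1)})$. If $w$ is a continuous element of the Sobolev space $H^{(d+1)/2}$, the rate is $n^{-1/2}$.*

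For a Lipschitz ratio, this gives $n^{-1/(d+1)}$ with no bounds on the density of $\mu$. Proposition 11 of Miyaguchi (2021), which allows mixing data, gives $n^{-1/(2d+2)}$ for tile coding.

Finally, consider a two-layer ReLU network of width $K$. Let $\psi:\mathcal X\to\mathbb R^d$ satisfy $\|\psi\|\le1$, and set $\tilde\psi:=(\psi,1)/\sqrt8$. Let $\phi_t:=K^{-1/2}\mathrm{relu}(U_t\tilde\psi)$, where the rows of $U_1$ are drawn independently and uniformly from the unit sphere. Both layers are trained by backpropagating the same cross-entropy with unit step size.

**Proposition 8.** *Suppose Assumption 1 holds, Assumption 4 holds for $\mathcal G=\sigma(\psi)$, and $K/n^{3/2}\to\infty$. Then items 1–3 of Theorem 5 hold in probability for this network.*

## 4 Related Work

The inner-product error of linear DM is due to Miyaguchi (2021), and identity (1) is standard (Tang et al., 2020; Uehara et al., 2020). Guarantees for linear methods depend on stability, invertibility or related coverage quantities (Perdomo et al., 2023; Amortila et al., 2026). Recent methods avoid Bellman completeness by fitting the occupancy ratio (van der Laan and Kallus, 2026) or sample weights (Li and Jiang, 2026). Algorithm 1 fits neither. In one-step problems, it is classical that canonical-link regression is doubly robust when the inverse propensity is linear in the regressors (Robins et al., 2007).

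Rowland et al. (2018) analyze tabular categorical learning with a mixture update. Bellemare et al. (2019) obtain convergence with linear features after replacing the softmax and the cross-entropy. Kastner et al. (2025) prove convergence of a preconditioned cross-entropy update. Ayoub et al. (2024) show benefits of the logistic loss under completeness, and Farebrother et al. (2024) report empirical gains from classification losses. We know of no earlier off-policy consistency theorem for the unmodified categorical update with general features.

The technique of bounding an average residual by the norm of the accumulated parameter is not ours. It underlies perceptron boundedness (Block and Levin, 1970), defensive forecasting (Vovk et al., 2005) and herding (Welling, 2009). The closest version is gradient equilibrium (Angelopoulos et al., 2025), which includes logistic models. We apply it to bootstrapped targets and show that the resulting balance determines the policy value. Theorem 2 uses the moment-matching method of Wu and Yang (2019), which Ma et al. (2022) applied to bandit OPE.

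## 5 Concluding Remarks

Averaged categorical TD has a doubly robust error formula that needs no compatibility. With independent data, it is nearly minimax optimal under approximate linearity of the density ratio. With rich features and coverage, it is consistent when either the value function or the ratio is determined by the features.

**Limitation.** The results concern averaged predictions, not the last iterate. The value-function half of double robustness needs rich features and comes without a rate. Proposition 8 is a wide-network result in which the features move little. Our data conditions require a common limiting query distribution, whereas Miyaguchi (2021) allows drifting marginals.

**Future Work.** Greedy targets do not commute with averaging, so control requires a further idea. It is also open whether the logarithmic gap between (3) and Theorem 2 can be closed.

## References

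- Amortila, Huang, Krishnamurthy, Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Angelopoulos, Jordan, Tibshirani (2025). Gradient equilibrium in online learning: theory and applications.
- Ayoub et al. (2024). Switching the loss reduces the cost in batch reinforcement learning. ICML.
- Baird (1995). Residual algorithms. ICML.
- Bellemare, Dabney, Munos (2017). A distributional perspective on reinforcement learning. ICML.
- Bellemare, Le Roux, Castro, Moitra (2019). Distributional reinforcement learning with linear function approximation. AISTATS.
- Block, Levin (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc. AMS.
- Farebrother et al. (2024). Stop regressing. ICML.
- Kastner, Rowland, Tang, Erdogdu, Farahmand (2025). Categorical distributional reinforcement learning with Kullback–Leibler divergence. ICML.
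- Leshno, Lin, Pinkus, Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks.
- Li, Jiang (2026). Q-MMR. arXiv:2605.06474.
- Ma, Zhu, Jiao, Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. IEEE Trans. Inf. Theory.
- Miyaguchi (2021). Asymptotically exact error characterization of offline policy evaluation with misspecified linear models. NeurIPS.
- Perdomo, Krishnamurthy, Bartlett, Kakade (2023). A complete characterization of linear estimators for offline policy evaluation. JMLR.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab.
- Robins, Sued, Lei-Gomez, Rotnitzky (2007). Comment: Performance of double-robust estimators. Statist. Sci.
- Rowland, Bellemare, Dabney, Munos, Teh (2018). An analysis of categorical distributional reinforcement learning. AISTATS.
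- Sriperumbudur, Fukumizu, Lanckriet (2011). Universality, characteristic kernels and RKHS embedding of measures. JMLR.
- Tang, Feng, Li, Zhou, Liu (2020). Doubly robust bias reduction in infinite horizon off-policy estimation. ICLR.
- Tsitsiklis, Van Roy (1997). An analysis of temporal-difference learning with function approximation. IEEE Trans. Autom. Control.
- Uehara, Huang, Jiang (2020). Minimax weight and Q-function learning for off-policy evaluation. ICML.
- van der Laan, Kallus (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- Vovk, Takemura, Shafer (2005). Defensive forecasting. AISTATS.
- Welling (2009). Herding dynamical weights to learn. ICML.
- Wu, Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist.

## A Proof of Theorem 1

For $\xi=(x,r,s')$, define

$$G_t(\xi):=(Y(p_t;\xi)-p_t(x))\otimes\phi_t(x),\qquad \bar G_t:=\langle(Tp_t-p_t)\otimes\phi_t\rangle_\mu,\qquad E_k:=\sum_{t\le k}\eta_t\bar G_t.$$

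The simplex has diameter $\sqrt2$, so $\|G_t(\xi)\|$ and $\|\bar G_t\|$ are at most $\sqrt2$.

**Lemma 9.** *For every data sequence, $\Theta_{k+1}=\sum_{t\le k}\eta_tG_t(\xi_t)$ satisfies $\|\Theta_{k+1}\|^2\le2\Gamma_k\ln(eM)$.*

*Proof.* Let $u$ be the logits at $X_t$, $p:=\mathrm{softmax}(u)$ and $y:=Y(p_t;\xi_t)$. The difference $u_j-\ln p_j$ does not depend on $j$, and the coordinates of $y-p$ sum to zero. Hence

$$u\cdot(y-p)=\sum_j(y_j-p_j)\ln p_j\le-\sum_jp_j\ln p_j\le\ln M.$$

Expanding the update gives $\|\Theta_{t+1}\|^2\le\|\Theta_t\|^2+2\eta_t\ln M+2\eta_t^2$. Sum over $t$ and use $\eta_t\le1$. $\square$

**Lemma 10.** *(i) Under Assumption 1, with probability at least $1-\delta$,*
$$\max_{k\le n}\|E_k\|\le\sqrt{2\Gamma_n\ln(eM)}+4\sqrt{\Gamma_n\ln(2/\delta)}.$$
*If also $\Gamma_n\to\infty$, then $E_n/\Gamma_n\to0$ almost surely.*

*(ii) For fixed features and nonincreasing steps, $\mathbb E\|E_n\|/\Gamma_n\le b_n(\tau)$.*

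*Proof.* Put $D_t:=G_t(\xi_t)-\bar G_t$. Then $\|D_t\|\le2\sqrt2$ and $E_k=\Theta_{k+1}-\sum_{t\le k}\eta_tD_t$. Lemma 9 bounds the first term.

(i) The $D_t$ are martingale differences. By Pinelis (1994, Theorem 3.5), a Hilbert-valued martingale with increments bounded by $c_t$ reaches norm $s$ with probability at most $2\exp(-s^2/(2\sum c_t^2))$. Here $\sum c_t^2\le8\Gamma_n$, which gives the bound.

Also $\sum_t\eta_t^2/\Gamma_t^2\le\sum_t\eta_t/\Gamma_t^2<\infty$. The martingale $\sum_t\eta_tD_t/\Gamma_t$ therefore converges almost surely, and Kronecker's lemma gives the limit.

(ii) The derivative of the softmax in direction $d$ has $\ell^1$-norm $\sum_jp_j|d_j-p\cdot d|\le\|d\|_\infty$. Moreover, $\|Y(p;\xi)-Y(p';\xi)\|_1\le\sup_x\|p(x)-p'(x)\|_1$. For $t>\tau$ and $s:=t-\tau+1$, it follows that

$$\sup_\xi\|G_t(\xi)-G_s(\xi)\|\le2\|\Theta_t-\Theta_s\|\le2\sqrt2(\tau-1)\eta_s.$$

Since $\eta_t\le\eta_s$, replacing each such $D_t$ by $G_s(\xi_t)-\bar G_s$ changes the weighted sum by at most $6(\tau-1)\sum_t\eta_t^2$. The terms with $t\le\tau$ contribute at most $3\tau$.

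The function $G_s$ is $\mathcal F_{t-\tau}$-measurable, so
$$\mathbb E\big\|\mathbb E[G_s(\xi_t)\mid\mathcal F_{t-\tau}]-\bar G_s\big\|\le2\sqrt2\,\beta(\tau).$$
The remaining terms $D_t':=G_s(\xi_t)-\mathbb E[G_s(\xi_t)\mid\mathcal F_{t-\tau}]$ have norm at most $2\sqrt2$. They are orthogonal in expectation at lags of at least $\tau$. Thus $\mathbb E\|\sum_t\eta_tD_t'\|^2\le16\tau\sum_t\eta_t^2$. Adding these bounds proves (ii). $\square$

We now prove Theorem 1. Let $\tilde z:=z-\frac12\mathbf 1$, so that $\|\tilde z\|\le\sqrt M/2$ and $\tilde z\cdot(Tp_t-p_t)=\mathcal R_{B,t}$. Applying (1) to each $q_t$ gives

$$(1-\gamma)(\hat J_n-J)+\sum_t\alpha_t\langle\mathcal R_{B,t}\mathcal R_{\chi,t}\rangle_\mu=-\frac1{\Gamma_n}\sum_t\eta_t\,\bar G_t\cdot(\tilde z\otimes v_t).\tag{4}$$

By summation by parts, the last sum equals
$$E_n\cdot(\tilde z\otimes v_n)+\sum_{k<n}E_k\cdot\big(\tilde z\otimes(v_k-v_{k+1})\big).$$
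Its absolute value is at most $\frac{\sqrt M}2V\max_k\|E_k\|$. Lemma 10(i) and $\frac{\sqrt2}2+2<3$ give (2). The event used does not depend on the $v_t$. $\square$

## B Proof of Theorem 2

Let $m:=\lceil\ln n\rceil$. For $1\le j\le m$, define

$$\lambda_j:=\frac{j^2}{m^2},\qquad c_j:=2(-1)^{j+1}\binom{2m}{m+j}\Big/\binom{2m}{m},\qquad L:=\sum_j|c_j|\le2m.$$

The central difference of order $2m$ annihilates polynomials of degree below $2m$. Applying it to even monomials gives

$$\sum_jc_j=1,\qquad\sum_jc_j\lambda_j^k=0\quad(1\le k<m).\tag{5}$$

**Instances.** There is one action. The states are an initial state $o$, two absorbing states $+$ and $-$, and gates $1,\dots,n$. The reward is one at $+$ and zero elsewhere. The features are one-hot. Put

$$a:=\min\left\{1-\gamma,\ \max\left\{\varepsilon,\frac W{8m^2\sqrt n}\right\}\right\}.$$

From $o$, the chain moves to a uniformly random gate with probability $a$ and otherwise stays. Gate $i$ has a level $j_i\in\{1,\dots,m\}$ and leads to a state $s_i\in\{+,-\}$.

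Let the measure $\Lambda$ give mass $n$ to each of $o,+,-$ and mass $\lambda_{j_i}$ to gate $i$. Its total mass is in $[3n,4n]$. Let $\mu$ be its normalization.

**Admissibility.** The restriction of $w$ to $\{o,+,-\}$ has Euclidean norm at most 4. Each gate has $\nu$-mass at most $a/n$ and $\mu$-mass at least $1/(4nm^2)$, so $w\le4am^2$ there. If $a\le W/(8m^2\sqrt n)$, then $v=w$ has norm at most $4+W/2\le W$. Otherwise $a\le\varepsilon$, and setting the gate coordinates to zero costs at most $a$ in $L^1(\mu)$. Every instance is therefore admissible.

If $g$ is the fraction of gates leading to $+$, the Bellman equation gives

$$J=\kappa g,\qquad\kappa:=\frac{\gamma^2a}{1-\gamma+\gamma a}\ge\frac a{8(1-\gamma)}.$$

**Two priors.** Draw the levels independently with probabilities $|c_j|/L$. Under prior $\pm$, set $s_i:=\pm\,\mathrm{sign}(c_{j_i})$. By (5), $\mathbb E_\pm g=\frac12\pm\frac1{2L}$. Chebyshev's inequality shows that $\pm(g-\frac12)\ge\frac1{4L}$ with probability at least $1-16m^2/n$.

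**Indistinguishability.** Observe a Poisson process of transitions whose source intensity is $\Lambda$. The observations from different source states are independent. Those from $o,+,-$ have the same law under both priors.

At a gate, we see a count $k$ and, if $k\ge1$, the destination. The probability of $k=0$ is the same under both priors. The total variation distance at one gate is thus

$$\frac1L\sum_{k\ge1}\left|\sum_jc_je^{-\lambda_j}\frac{\lambda_j^k}{k!}\right|\le\sum_{k+l\ge m}\frac1{k!\,l!}=\sum_{r\ge m}\frac{2^r}{r!}=o(1/n).$$

The inequality follows by expanding the exponential and using (5) and $\lambda_j\le1$. The two mixture laws are therefore $o(1)$ apart in total variation.

**Conclusion.** The process has at least $n$ points with probability $1-o(1)$. On that event, $n$ points chosen in random order form an independent sample from the instance.

Suppose $\tilde J$ had error at least $\kappa/(4L)$ with probability below $1/3$ on every instance. Comparing $\tilde J$ with $\kappa/2$ would then test the priors with error probabilities summing to at most $2/3+o(1)$. This contradicts the total variation bound once $n\ge n_0$. All $o(1)$ terms depend only on $n$, so $n_0$ is universal. Finally,

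$$\frac\kappa{4L}\ge\frac a{64m(1-\gamma)}\ge\frac1{1024m^3}\min\left\{1,\frac{\varepsilon+W/\sqrt n}{1-\gamma}\right\}.\qquad\square$$

## C Proof of Theorem 5

Let $\mathcal K$ be the set of $\mathcal G$-measurable maps $\mathcal X\to\Delta_M$, identified up to $\mu_C$-null sets. By Assumption 4, each $p\in\mathcal K$ determines $Tp$ $\mu_C$-almost everywhere, and also determines $\langle p\rangle_{p_0}$.

**Lemma 11.** *Under Assumption 4, the map $p\mapsto\mathbb E_\mu[Tp\mid\mathcal G]$ has a unique fixed point $p^\sharp\in\mathcal K$. Up to $\mu_C$-null sets, $Q^\sharp$ is the unique bounded $\mathcal G$-measurable solution of $q=\mathbb E_\mu[Bq\mid\mathcal G]$ on $C$.*

*Proof.* Let $g$ be 1-Lipschitz on the atoms. Then $y\mapsto g\cdot h(y)$ is its linear interpolant, so $z_j\mapsto g\cdot h((1-\gamma)r+\gamma z_j)$ is $\gamma$-Lipschitz. Kantorovich duality gives

$$W_1\big(Tp(x),Tp'(x)\big)\le\gamma\int W_1\big(p(x'),p'(x')\big)\,P(dx'\mid x).\tag{6}$$

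Let $D$ be the $\mu_C$-essential supremum of $W_1(p,p')$. The set where $D$ is exceeded lies in $\mathcal G$ and is $\mu_C$-null, hence $\mu_CP$-null. So the right side of (6) is at most $\gamma D$, $\mu_C$-almost everywhere.

Conditional expectation preserves this bound, because $W_1$ is convex and $C\in\mathcal G$. Banach's fixed-point theorem now applies. The same argument applies to $B$ in the essential supremum norm, and $Q^\sharp$ is a solution because $z\cdot Tp=B(z\cdot p)$. $\square$

**Lemma 12.** *Under Assumption 4, let $p^{(n)}\in\mathcal K$ be given by $\mathcal G$-measurable versions with $\langle f\,(Tp^{(n)}-p^{(n)})\rangle_\mu\to0$ for all $f$ in a dense subset of $L^1(\mathcal X,\mathcal G,\mu)$. Then $\langle p^{(n)}\rangle_{p_0}\to\langle p^\sharp\rangle_{p_0}$.*

*Proof.* The residuals are uniformly bounded, so the hypothesis extends to all $f\in L^1(\mathcal X,\mathcal G,\mu)$.

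The set $\mathcal K$ is bounded, closed and convex in $L^2(\mu_C;\mathbb R^M)$. Every subsequence thus has a further subsequence converging weakly to some $p\in\mathcal K$. By uniform boundedness, integrals along it converge against every finite measure that is absolutely continuous with respect to $\mu_C$ on $\mathcal G$.

Fix $D\in\mathcal G$ with $D\subset C$. Draw $X\sim\mu$, then $(R,X')$ from the MDP and $\pi$. Define measures on $\mathcal G$ by

$$\rho_{ij}(N):=\mathbb E\big[\mathbf 1_D(X)\,h_i((1-\gamma)R+\gamma z_j)\,\mathbf 1_N(X')\big].$$

Then $\langle\mathbf 1_D(Tp^{(n)})_i\rangle_\mu=\sum_j\langle p_j^{(n)}\rangle_{\rho_{ij}}$, and $\rho_{ij}\le\mu_CP\ll\mu_C$ on $\mathcal G$. Passing to the limit gives $\langle\mathbf 1_D(Tp-p)\rangle_\mu=0$.

Since $D$ is arbitrary, Lemma 11 gives $p=p^\sharp$. Hence the whole sequence converges weakly to $p^\sharp$. The claim follows from $p_0\ll\mu_C$ on $\mathcal G$. $\square$

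We now prove the three items of the theorem.

**Item 1.** By linearity of $T$,
$$E_n/\Gamma_n=\langle(T\bar p_n-\bar p_n)\otimes\phi\rangle_\mu.$$
In case (a), this tends to zero almost surely by Lemma 10(i). Assumption 3 and Lemma 12 then give item 1.

In case (b), $\sum_t\eta_t^2/\Gamma_n\to0$. Lemma 10(ii) gives $\limsup_n\mathbb E\|E_n\|/\Gamma_n\le3\beta(\tau)$ for every $\tau$, so $E_n/\Gamma_n\to0$ in probability. Every subsequence has a further subsequence on which this convergence is almost sure. Lemma 12 applies along it, which proves item 1 in probability.

**Item 2.** We have $p_0(C)=1$ and $P(C\mid x)=1$ for $\mu_C$-almost every $x$. Each $p_0P^h$ is absolutely continuous with respect to $\nu$, and hence to $\mu$. Induction on $h$ gives $p_0P^h(C)=1$, so $w$ vanishes outside $C$.

Since $\mathbb E_\mu[\mathcal R_B\mid\mathcal G]=0$ on $C$, we get $\langle\mathcal R_B\,\mathbb E_\mu[w\mid\mathcal G]\rangle_\mu=0$. Applying (1) to $Q^\sharp$ proves item 2.

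**Item 3.** If $Q^\pi$ is $\mathcal G$-measurable, Lemma 11 gives $Q^\sharp=Q^\pi$ almost everywhere for $\mu_C$, and hence for $p_0$. If $w$ is $\mathcal G$-measurable, then $\mathcal R_\chi=0$.

In the latter case, take $C:=\{w>0\}$, so that $\mu_C$ and $\nu$ have the same null sets. The identity $\nu=(1-\gamma)p_0+\gamma\nu P$ gives $p_0\ll\nu$ and $\mu_CP\ll\nu P\ll\nu$. This is Assumption 4. $\square$

## D Proofs of the Remaining Statements

### D.1 Proposition 3

Identity (4) holds for any data. For $v_t\equiv v$, its right side is at most $\frac{\sqrt M}2\|v\|\,\|E_n\|/\Gamma_n$ in absolute value. Apply Lemma 10(ii). $\square$

### D.2 Proposition 4

By induction, all labels lie in $(0,1)$. The loss is then coercive in the vector of logits, which ranges over a subspace of $\mathbb R^n$. So a minimizer exists.

Write $y_i(q)$ for the label built from $q$. The first-order condition is $\sum_if(X_i)(y_i(q_k)-q_{k+1}(X_i))=0$. Averaging over $k<N$ and telescoping gives

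$$\left|\frac1n\sum_if(X_i)\big(y_i(\bar q)-\bar q(X_i)\big)\right|\le\frac{\|f\|_\infty}N.$$

Since $\mathrm{sigmoid}(u)=\int_0^1\mathbf 1\{u>\mathrm{logit}(s)\}\,ds$, the function $\bar q$ is a mixture of indicators of halfspaces in $\phi$. These have VC dimension at most $K+1$.

By Jensen's inequality, replacing the integral over $\pi$ with a sampled action can only increase the expected uniform deviation. Symmetrization, contraction and the VC bound then show that the empirical average above differs from $\langle f(B\bar q-\bar q)\rangle_\mu$ by at most $C\|f\|_\infty\sqrt{K/n}$ in expectation. Apply (1). $\square$

### D.3 Corollary 6

Here $\mathcal G$ is the Borel $\sigma$-field, so Theorem 5 applies and gives $\hat J_n\to J$. By (6), $T$ has a unique pointwise fixed point $p^\pi$. By Lemma 11, $p^\sharp=p^\pi$ almost everywhere for $\mu_C$.

Let $D:=\sup_xW_1(p^\pi(x),\mathrm{Law}(Z\mid X_0=x))$. The exact distributional Bellman operator contracts this distance by $\gamma$. The encoding $h$ moves any point mass by at most $1/(2(M-1))$ in $W_1$. Thus $D\le\gamma D+1/(2(M-1))$. Mixing over $p_0$ completes the proof. $\square$

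### D.4 Proposition 7

The Fourier transform of the kernel is proportional to $(1+\|\omega\|^2)^{-\ell}$ with $\ell:=(d+1)/2$. Its Hilbert space is therefore $H^\ell$, with an equivalent norm. The second claim follows from (3).

For the first claim, extend $w$ to a compactly supported $s$-Hölder function on $\mathbb R^d$. Its $j$-th Littlewood–Paley block has $L^2$ and $L^\infty$ norms $\mathcal O(2^{-js})$. The sum $f_N$ of the blocks up to frequency $N$ thus satisfies
$$\|w-f_N\|_\infty=\mathcal O(N^{-s}),\qquad\|f_N\|_{H^\ell}=\mathcal O(N^{\ell-s}).$$
Use $f_N$ in (3) with $N\asymp n^{1/(2\ell)}$. $\square$

### D.5 Proposition 8

The hidden-layer update is
$$U_{t+1}=U_t+K^{-1/2}\,\mathrm{diag}(b_t)\,\Theta_t^\top\delta_t\,\tilde\psi(X_t)^\top,$$
where $b_t\in\{0,1\}^K$ is the activation pattern. Since $\|\tilde\psi\|\le1/2$, we have $\sup_x\|\phi_1(x)\|\le1/2$ and $\sup_x\|\phi_{t+1}(x)-\phi_t(x)\|\le\|\Theta_t\|/K$.

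Put $d_n:=n\sqrt{2n\ln(eM)}/K$, which tends to zero. Once $d_n\le1/2$, induction with Lemma 9 gives $\sup_x\|\phi_t(x)-\phi_1(x)\|\le d_n$ and $\sup_x\|\phi_t(x)\|\le1$ for all $t\le n$. Lemma 10(i) then yields

$$\big\|\langle(T\bar p_n-\bar p_n)\otimes\phi_1\rangle_\mu\big\|\le\|E_n\|/n+\sqrt2\,d_n\to0\quad\text{in probability}.$$

For a bounded function $g$ on the sphere, let $f_g(x):=\mathbb E_\omega[g(\omega)\,\mathrm{relu}(\omega\cdot\tilde\psi(x))]$ with $\omega$ uniform. Let $\omega_i$ be the rows of $U_1$, and set $v:=K^{-1/2}(g(\omega_i))_{i\le K}$. Then $\|v\|\le\|g\|_\infty$ and $\mathbb E\|f_g-v\cdot\phi_1\|_{L^1(\mu)}\le\|g\|_\infty/\sqrt K$. Hence $\langle f_g(T\bar p_n-\bar p_n)\rangle_\mu\to0$ in probability.

The functions $f_g$ are dense in $L^1(\mathcal X,\mathcal G,\mu)$. To see this, take a bounded $\mathcal G$-measurable function that annihilates all of them. By continuity in $\omega$ and homogeneity, it annihilates every $\mathrm{relu}(a\cdot\psi+b)$. These ridge functions span a dense subspace of the continuous functions on the unit ball (Leshno et al., 1993), so the function vanishes almost everywhere.

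Choose a countable dense family of the $f_g$. Every subsequence has a further subsequence on which all the corresponding limits hold almost surely. Lemma 12 gives item 1 in probability, and items 2 and 3 follow as in Section C. $\square$
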